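# Heterogeneous delays turn noise into a force on bumps in layered neural fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmission delays do not change the stationary bumps of a neural field. We ask whether they can nevertheless make noise push a bump in a preferred direction. We consider two identical layers with a sigmoidal firing rate, a stable bump, and interlaminar delays $\bar\tau+\sigma(x,y)$. The fixed profile $\sigma$ is uniformly close to a function of $x$ plus a function of $y$. For weak noise of amplitude $\varepsilon$, we prove an effective equation for the bump position, valid for $\bar\tau$ up to a small power of $1/\varepsilon$. It contains a force determined by the power spectrum of the fluctuations. As $\bar\tau$ grows, diffusion decays like $\bar\tau^{-2}$, whereas a nonzero limiting force gives a drift of order $\bar\tau^{-1}$. Memory lifetime, which is quadratic in a homogeneous delay, then becomes linear or exponential in $\bar\tau$. For cosine weights and noise correlations and weak heterogeneity, we compute the force explicitly. It points toward slow axons at short delays and toward fast axons at long delays. In this case every smooth flow on the ring can be approximated, up to a rescaling of time, by a choice of delays alone.

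**Keywords:** neural field equations; delay differential equations; noise-induced drift; working memory

## 1. Introduction

Neural fields on a ring can support a circle of stationary bumps, and the position of a bump is a standard model for a location held in working memory [1, 2]. Noise makes this position diffuse [3]. Spatially heterogeneous synaptic weights can suppress the diffusion, but they do so by breaking the circle into isolated attractors [4].

Kilpatrick [5] identified a mechanism that leaves the circle intact. When layers communicate with a delay, the diffusion coefficient is divided by the square of a factor that grows linearly with the delay. A similar law holds for oscillators with delayed feedback [6]. It suggests that memory lifetime grows quadratically with the delay. The model of [5] allows a general delay $\tau(x,y)$, and its formal expansion predicts zero mean displacement. Its examples, however, have delays that depend only on distance, for which symmetry excludes a drift.

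A recent deterministic study [7] considers spatially heterogeneous delays. It finds that they bias where a perturbed bump settles, but do not isolate preferred positions. It proposes the stochastic problem as future work and anticipates a position-dependent diffusion coefficient.

Here we ask whether heterogeneous delays make noise exert a *force*, and whether that force can overwhelm diffusion. We show that both occur, under the assumptions of sections 2 and 3. On the time scale $s=\varepsilon^2t$, the position obeys the Stratonovich equation
$$\Gamma(\Delta)\circ d\Delta=G(\Delta)\,ds+\sqrt{D_0}\,db .$$
The friction $\Gamma$ is the factor found in [5], and the force $G$ is new. As the baseline delay $\bar\tau$ increases, $\Gamma$ grows linearly while $G$ converges. A bounded variation in the delays can therefore control the motion, however weak the noise and however small the variation is relative to $\bar\tau$. In the cosine model, delays can create attracting positions, drive steady rotation, or hold every cue within a prescribed tolerance for a time exponential in $\bar\tau$.

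Noise-induced drift along a manifold of equilibria is classical [8, 9], as is the rectification of noise by asymmetry [10]. For patterns in neural fields, Adams and MacLaurin [11] express the drift through derivatives of the isochron map. These reductions concern a fixed deterministic system. Our question requires a computable drift, and estimates that survive as the delay grows and the spectral gap closes. We borrow the use of an orthogonality condition to define position [12], the use of successive time blocks [13], and the view of a long delay loop as a feedforward chain [14]. Our position functional is a nonlinear version of the usual bilinear form for delay equations [15].

Section 2 describes the model, and section 3 establishes stability at all baseline delays. Section 4 proves the effective equation. Section 5 treats long delays and memory lifetimes, and section 6 calculates the force for cosine weights.

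## 2. Laminar neural fields with heterogeneous delays and noise

### 2.1. Dual layer model

We use the model of [5] with identical layers. For $x$ in the ring $[-\pi,\pi]$ and $\{j,k\}=\{1,2\}$,
$$du_j=\Big[-u_j+\int w(x-y)f(u_j(y,t))\,dy+M\int w(x-y)f\big(u_k(y,t-\tau(x,y))\big)\,dy\Big]dt+\varepsilon\,dW_j . \tag{1}$$
The weight $w$ is smooth and even, $M>0$, and $f(u)=1/(1+e^{-\gamma(u-\theta)})$ with $\gamma,\theta>0$. The delays are
$$\tau(x,y)=\bar\tau+\sigma(x,y)\ge0,\qquad\bar\tau\ge0,$$
with $\sigma$ continuous and periodic.

The two noises are independent and white in time. Each has spatial correlation $C(x-y)=\sum_le_l(x)e_l(y)$, for finitely many real trigonometric polynomials $e_l$. Thus $W=(W_1,W_2)=\sum_k\xi_kb_k(t)$, where the $b_k$ are independent standard Brownian motions and $\xi_k$ runs through the vectors $(e_l,\pm e_l)/\sqrt2$.

We identify a function $g$ on the ring with the pair $(g,g)$, and put $\langle g,h\rangle=\frac12\sum_j\int g_jh_j\,dx$. Products and absolute values are pointwise, and $\|\cdot\|$ is the supremum norm or its operator norm. We write $\mathbf W$ for the symmetric operator on pairs formed from all the weights in (1), with the delays removed. Constants $c,C>0$ may depend on the model and on $\sigma$, but not on $\varepsilon$ or $\bar\tau$.

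### 2.2. Stationary bumps and the nullspace

Let $U=(1+M)\,w*f(U)$ be an even, nonconstant bump. Every translate $U_\Delta(x)=U(x-\Delta)$ is stationary when $\varepsilon=0$, whatever the delays. The initial history is $u\equiv U_{\Delta_0}$, and we call $\Delta_0$ the cue. We write $\partial=\partial/\partial\Delta$ and often omit the subscript $\Delta$.

The operator $Av=w*(f'(U_\Delta)v)$ is compact and self-adjoint on $\mathcal H=L^2(f'(U_\Delta)dx)$. The translation mode $\varphi=\partial U_\Delta$ satisfies $(1+M)A\varphi=\varphi$. Our standing stability assumption is:

**(S)** The eigenvalue $1$ of $(1+M)A$ is simple, and all its other eigenvalues lie in $(-1,1)$.

Define
$$K=\frac M{1+M},\quad\mathcal N=\int f'(U_\Delta)\varphi^2,\quad q=\frac{f'(U_\Delta)\varphi}{\mathcal N},\quad m=\frac{f''(U_\Delta)\varphi}{\mathcal N},\quad D_0=\sum_k\langle q,\xi_k\rangle^2,$$
and assume $D_0>0$. Then $\mathbf Wq=\varphi/\mathcal N$, and $P=\varphi\langle q,\cdot\rangle$ projects onto the translation mode. Since $m$ is odd about the bump center and $D_0$ is independent of $\Delta$,
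$$\langle m,\varphi^2\rangle=0,\qquad\sum_k\langle q,\xi_k\rangle\langle\partial q,\xi_k\rangle=0. \tag{2}$$

## 3. Impact of heterogeneous delays on bump stability

Let $A_\lambda$ have kernel $w(x-y)e^{-\lambda\sigma(x,y)}f'(U_\Delta(y))$, and put
$$R(\lambda)=(\lambda+1-A)^{-1},\qquad B(\lambda)=MR(\lambda)A_\lambda .$$
The characteristic operator $L(\lambda)$ of (1), linearized at $U_\Delta$, acts on pairs $(v,\pm v)$ as
$$L^\pm(\lambda)=\lambda+1-A\mp Me^{-\lambda\bar\tau}A_\lambda=R(\lambda)^{-1}\big(1\mp e^{-\lambda\bar\tau}B(\lambda)\big).$$
The operator $B$ describes one passage between the layers. It contracts every nonzero frequency.

**Lemma 1.** *There is $\delta_0>0$ with the following property. If $\sigma=\sigma_1(x)+\sigma_2(y)+\sigma_0(x,y)$, with continuous terms and $\|\sigma_0\|\le\delta_0$, then*
$$\|B(i\omega)\|_{\mathcal H}^2\le1-\frac{\omega^2}{2(K^2+\omega^2)},\qquad\omega\in\mathbb R. \tag{3}$$

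We call such profiles *admissible*. The postsynaptic part $\sigma_1$ and the presynaptic part $\sigma_2$ may be arbitrarily large.

*Proof.* Multiplication by $e^{-i\omega\sigma_1}$ or $e^{-i\omega\sigma_2}$ is unitary, so we may take $\sigma=\sigma_0$. For real continuous $\vartheta(x,y)$, let $n(\vartheta)$ be the squared $\mathcal H$-norm of the operator obtained by multiplying the kernel of $A$ by $e^{-i\vartheta}$.

The function $n$ is bounded, and it is even by complex conjugation. It is smooth near zero, because (S) makes the top eigenvalue of $A^2$ simple. Hence $n(\vartheta)\le n(0)+C\|\vartheta\|^2$, with $C$ independent of $\Delta$ by rotation. This gives $M^2\|A_{i\omega}\|_{\mathcal H}^2\le K^2+CM^2\delta_0^2\omega^2$. Finally, $\|R(i\omega)\|_{\mathcal H}^2=(K^2+\omega^2)^{-1}$. ∎

The friction coefficient is
$$\Gamma(\Delta)=\langle q,L'(0)\varphi\rangle=1+K\bar\tau+M\mathcal N\iint q(x)w(x-y)\sigma(x,y)q(y)\,dx\,dy. \tag{4}$$
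Let $S(t)g$ solve the linearized equation with value $g$ at time zero and zero earlier history. Put $S_\perp(t)=S(t)-P/\Gamma$.

**Proposition 2.** *Let $\sigma$ be admissible and $\ell=1+\bar\tau$. Then, for all $\Delta$ and $t\ge0$,*
$$\Gamma\ge c\ell,\qquad\|S_\perp(t)\|\le C\ell^2e^{-ct/\ell^3}.$$

*Proof.* The function $e^{-\lambda\bar\tau}B(\lambda)$ is analytic on $\operatorname{Re}\lambda\ge0$. It vanishes at infinity there because $\tau\ge0$. By (3) and the maximum principle, its $\mathcal H$-norm is less than one except at $\lambda=0$. So $L(\lambda)$ is invertible at all other points of the closed half-plane, and $\|L(i\omega)^{-1}\|\le C(1+\omega^{-2})$. Bounds in $\mathcal H$ transfer to the supremum norm because $L-(\lambda+1)$ has a bounded kernel.

The function
$$g(\lambda)=e^{-\lambda\bar\tau}\langle q,B(\lambda)\varphi\rangle=\frac{Me^{-\lambda\bar\tau}\langle q,A_\lambda\varphi\rangle}{\lambda+K}$$
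satisfies $g(0)=1$, $g'(0)=-\Gamma/K$, and $|g|<1$ in the open half-plane. Hopf's boundary lemma applied to $1-\operatorname{Re}g$ gives $\Gamma>0$. Applying this at the smallest permitted $\bar\tau$ and using (4) gives $\Gamma\ge c\ell$.

Near zero, consider the analytic function
$$\tilde L(\lambda)=L(\lambda)\Big(1-P+\frac P{\Gamma\lambda}\Big). \tag{5}$$
If $\tilde L(0)v=h$, pairing with $q$ gives $Pv=Ph$, and then $L(0)v=h-L'(0)Ph/\Gamma$. By (S), $L(0)$ is invertible on $\ker P$. Thus $\tilde L(0)^{-1}$ exists, is bounded uniformly in $\bar\tau$, and satisfies $P\tilde L(0)^{-1}=P$.

For $|\lambda|\le1/\ell$ we have $\|L'\|\le C\ell$ and $\|L''\|\le C\ell^2$, so $\|\tilde L(\lambda)-\tilde L(0)\|\le C\ell|\lambda|$. On a disc $|\lambda|\le c_1/\ell$, the only singularity of $L^{-1}$ is therefore a simple pole at zero with residue $P/\Gamma$. There $\|L^{-1}\|\le C(1+1/(\ell|\lambda|))$.

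For $|\operatorname{Im}\lambda|\ge c_1/(2\ell)$, a Neumann series about the imaginary axis extends $L^{-1}$ to $\operatorname{Re}\lambda\ge-c/\ell^3$. On the whole line $\operatorname{Re}\lambda=-c/\ell^3$ we obtain $\|L^{-1}\|\le C\ell^2$. The Laplace transform of $S(t)-e^{-t}$ is $L(\lambda)^{-1}-(\lambda+1)^{-1}$, which is $O(|\lambda|^{-2})$ at infinity, uniformly in $\bar\tau$. Shifting the inversion contour to this line proves the estimate. ∎

## 4. Stochastic motion of bumps with heterogeneous delays

### 4.1. Effective equation

Define the force
$$G(\Delta)=\frac1{4\pi}\sum_k\int_{\mathbb R}\big\langle m,|L(i\omega)^{-1}\xi_k|^2\big\rangle\,d\omega. \tag{6}$$
Since $m$ is odd, $G$ compares the power of the fluctuations on the two sides of the bump. We show in section 4.5 that the integral converges absolutely.

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that the following holds for every admissible $\sigma$ and all sufficiently small $\varepsilon$. Let $\bar\tau\le\varepsilon^{-\kappa}$ and $\Lambda=\varepsilon^{-4\kappa}$. There are a continuous adapted real process $\Delta(t)$, with $\Delta(0)=\Delta_0$, and a standard Brownian motion $b$ with these properties. With probability at least $1-e^{-\Lambda}$, for all $0\le t\le t'\le e^\Lambda$, we have $\|u(t)-U_{\Delta(t)}\|\le\varepsilon^{3/4}$ and*
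$$\left|\int_{\Delta(t)}^{\Delta(t')}\Gamma(a)\,da-\varepsilon^2\int_t^{t'}G(\Delta(s))\,ds-\varepsilon\sqrt{D_0}\,\big(b(t')-b(t)\big)\right|\le\frac{1+\varepsilon^2(t'-t)}\Lambda. \tag{7}$$
*In particular, for fixed delays, $\Delta(s/\varepsilon^2)$ converges in law to the solution of*
$$\Gamma(\Delta)\circ d\Delta=G(\Delta)\,ds+\sqrt{D_0}\,db. \tag{8}$$

If $\sigma$ is an even function of $x-y$, then $G=0$ by reflection and $\Gamma$ is constant. We recover the diffusion coefficient $\varepsilon^2D_0/\Gamma^2$ of [5] without a small delay expansion.

The proof occupies the rest of this section. The symbol $O_*$ hides a factor $C\Lambda^a$, where the exponent $a$ is absolute. We choose $\kappa$ at the end, small enough that these factors are beaten by the fixed positive powers of $\varepsilon$ that occur.

Proposition 2 gives $\tau_{\max}:=\max\tau\le\Lambda$ and $\|S_\perp(t)\|\le\Lambda e^{-t/\Lambda}$. The linearized equation then bounds the time derivative of $S_\perp(t)\xi_k$, pointwise in $x$, by $C\Lambda e^{-t/\Lambda}$. We also use the Brownian estimate
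$$\mathbb P\Big(\sup_{0\le t\le t'\le t_1}\frac{|b(t')-b(t)|}{\sqrt{1+t'-t}}>a\Big)\le C(1+t_1)^2e^{-ca^2}. \tag{9}$$
It follows from a union bound over pairs of integer times and the reflection principle on unit intervals.

### 4.2. Defining the bump position

Add to each layer the input that is still in transit:
$$Q_j(x,t)=u_j(x,t)+M\int w(x-y)\int_{t-\tau(x,y)}^tf(u_k(y,s))\,ds\,dy.$$
The delays cancel on differentiation:
$$dQ=[-u+\mathbf Wf(u)]\,dt+\varepsilon\,dW.$$
For any $\Delta$, put $v=u(t)-U_\Delta$. Since $\mathbf Wq=\varphi/\mathcal N$, the terms linear in $v$ cancel after pairing with $q$, and
$$\langle q,dQ\rangle=\big[\tfrac12\langle m,v^2\rangle+O(\|v\|^3)\big]dt+\varepsilon\langle q,dW\rangle. \tag{10}$$

Let $Q_\Delta$ be the value of $Q$ on the constant history $U_\Delta$, so that $\partial Q_\Delta=L'(0)\varphi$. Put
$$H(\Delta,Q)=\langle q_\Delta,Q-Q_\Delta\rangle,\qquad\chi=\langle\partial q,\partial Q_\Delta\rangle.$$
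Define $\Delta(t)$ as the continuous root of $H(\Delta,Q(t))=0$ starting from $\Delta_0$. We follow it until the first time $t_*$ at which
$$\sup_{0\le s\le\tau_{\max}}\|u(t-s)-U_{\Delta(t)}\|=\varepsilon^{3/4},$$
and freeze it afterward. Up to $t_*$,
$$\partial H=-\Gamma+O_*(\varepsilon^{3/4}),\qquad\partial^2H=-\Gamma'-\chi+O_*(\varepsilon^{3/4}).$$
By the implicit function theorem, the root continues up to $t_*$ and is a semimartingale. By Lévy's characterization, $\sqrt{D_0}\,db=\langle q_{\Delta(t)},dW\rangle$ defines a standard Brownian motion.

Itô's formula gives
$$0=\langle q,dQ\rangle+\partial H\,d\Delta+\tfrac12\partial^2H\,d[\Delta]+\langle\partial q,d[Q,\Delta]\rangle.$$
The last term vanishes by (2). From now on let $v=u(t)-U_{\Delta(t)}$. For $Y=\int_{\Delta_0}^{\Delta}\Gamma$, the terms containing $\Gamma'$ cancel, leaving
$$dY=\Big[\tfrac12\langle m,v^2\rangle-\frac{\varepsilon^2D_0\chi}{2\Gamma^2}+O_*(\varepsilon^{9/4})\Big]dt+\big[\varepsilon\sqrt{D_0}+O_*(\varepsilon^{7/4})\big]db. \tag{11}$$

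### 4.3. Fluctuations of the profile

Let $T=\varepsilon^{-1/10}$, $t_n=nT$ and $\Delta_n=\Delta(t_n)$. We work on the event that every $b_k$ satisfies the modulus bound in (9) with $a=\Lambda$ up to time $2e^\Lambda$. We prove by induction, for $t_n\le e^\Lambda+T$, that $t_n<t_*$ and
$$\sup_{0\le s\le\tau_{\max}}\|u(t_n-s)-U_{\Delta_n}\|\le\varepsilon\Lambda^4. \tag{12}$$
This holds for $n=0$.

Freeze all coefficients at $\Delta_n$, and put $\psi(t)=u(t_n+t)-U_{\Delta_n}$ for $t\le T$. Variation of constants gives
$$\psi(t)=\psi_0(t)+\varepsilon X(t)\varphi+\varepsilon Z(t)+O_*\Big(T\sup_{-\tau_{\max}\le s\le t}\|\psi(s)\|^2\Big), \tag{13}$$
where $\psi_0$ solves the linearized equation with the same history, and
$$X(t)=\frac{\langle q,W(t_n+t)-W(t_n)\rangle}\Gamma,\qquad Z(t)=\int_0^tS_\perp(t-s)\,dW(t_n+s).$$
We have $|X(t)-X(t')|\le C\Lambda\sqrt{1+|t-t'|}$. Integration by parts against $W(t_n+s)-W(t_n+t)$ gives $\|Z\|\le C\Lambda^{7/2}$.

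Next,
$$\psi_0(t)=S(t)\psi(0)+\int_0^{t\wedge\tau_{\max}}S(t-s)g(s)\,ds,$$
where $g=O_*(\varepsilon)$ is the linearized input received from the history. The definition of $Q$ gives
$$\psi(0)+\int_0^{\tau_{\max}}g=Q(t_n)-Q_{\Delta_n}+O_*(\varepsilon^2).$$
The projection of this vector under $P$ is $O_*(\varepsilon^2)$, because $H(\Delta_n,Q(t_n))=0$. Hence $\psi_0(t)=O_*(\varepsilon e^{-t/\Lambda}+\varepsilon^2)$. A continuity argument in (13) now gives $\psi=O_*(\varepsilon\sqrt T)$, so the last term of (13) is $O_*(\varepsilon^2T^2)$.

Applying (10) at the fixed position $\Delta_n$ gives
$$H(\Delta_n,Q(t_n+t))=\varepsilon\Gamma X(t)+O_*(\varepsilon^2T^2).$$
For $|\Delta-\Delta_n|\le\sqrt\varepsilon$ we also have $\partial H=-\Gamma(\Delta_n)+O_*(\varepsilon\sqrt T+|\Delta-\Delta_n|)$. Any root in this interval is therefore within $O_*(\varepsilon\sqrt T)$ of $\Delta_n$. The continuous root cannot leave the interval, and $t_*$ is not reached during the block. It follows that
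$$\Delta(t_n+t)=\Delta_n+\varepsilon X(t)+O_*(\varepsilon^2T^2),\qquad v(t_n+t)=\varepsilon Z(t)+O_*(\varepsilon e^{-t/\Lambda}+\varepsilon^2T^2). \tag{14}$$
At $t_{n+1}$, the left side of (12) is thus at most $C\varepsilon\Lambda^{7/2}$. This closes the induction.

### 4.4. Averaging the fluctuations

Put
$$G_\perp(\Delta)=\frac12\sum_k\int_0^\infty\langle m,(S_\perp(t)\xi_k)^2\rangle\,dt,\qquad I_n=\frac12\int_0^T\langle m_{\Delta_n},Z(t)^2\rangle\,dt.$$
Conditionally on the past at $t_n$, the process $Z$ is centered Gaussian, with covariance $O_*(e^{-|t-t'|/\Lambda})$. Hence $I_n$ has conditional mean $TG_\perp(\Delta_n)+O_*(1)$ and conditional variance $O_*(T)$.

A variable in the second Wiener chaos exceeds $a$ standard deviations in absolute value with probability at most $Ce^{-ca}$ [16, Chapter 6]. Take $a=\Lambda^2$. Outside an event of probability $Ce^{\Lambda-c\Lambda^2}$, every block then satisfies $I_n=TG_\perp(\Delta_n)+O_*(\sqrt T)$.

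Variation of constants gives $\|S_\Delta(t)-S_{\Delta'}(t)\|=O_*((1+t)|\Delta-\Delta'|)$. Together with the decay of $S_\perp$, this shows that $G_\perp$ has Lipschitz constant $O_*(1)$. By (14),
$$\int_{t_n}^{t_{n+1}}\big[\tfrac12\langle m,v^2\rangle-\varepsilon^2G_\perp(\Delta)\big]dt=O_*(\varepsilon^2\sqrt T).$$
An incomplete block contributes $O_*(\varepsilon^2T)$.

The martingale error in (11) is a time-changed Brownian motion. By (9), its increments are $O_*(\varepsilon^{7/4})\sqrt{1+t'-t}$, outside an event of probability $Ce^{2\Lambda-c\Lambda^2}$. Summing the errors proves (7) with right side $O_*(\varepsilon^{1/20})(1+\varepsilon^2(t'-t))$, and with $G$ replaced by
$$G_\perp-\frac{D_0\chi}{2\Gamma^2}. \tag{15}$$
A sufficiently small absolute $\kappa$ gives the required error bound.

### 4.5. Identifying the force

It remains to show that (15) equals (6). Put $c_k=\langle q,\xi_k\rangle/\Gamma$ and $g_k(t)=S_\perp(t)\xi_k$. Then
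$$L(i\omega)^{-1}\xi_k=\frac{c_k\varphi}{i\omega}+\hat g_k(\omega),\qquad\hat g_k(\omega)=\int_0^\infty e^{-i\omega t}g_k(t)\,dt.$$
By (2), the $k$th integrand in (6) equals
$$\langle m,|\hat g_k|^2\rangle+2c_k\int_0^\infty\frac{\sin\omega t}\omega\langle m\varphi,g_k(t)\rangle\,dt.$$
It is bounded near zero and $O(\omega^{-2})$ at infinity. Plancherel's theorem and the sine integral give
$$G=G_\perp+\tfrac12\sum_kc_k\langle m\varphi,\hat g_k(0)\rangle.$$

Differentiating $q=f'(U_\Delta)\mathbf Wq$ gives $m\varphi=L(0)^{\mathsf T}\partial q$. Letting $\omega\to0$ in $L(i\omega)[c_k\varphi/(i\omega)+\hat g_k]=\xi_k$ gives $L(0)\hat g_k(0)=\xi_k-c_k\partial Q_\Delta$. Using (2) again,
$$\sum_kc_k\langle m\varphi,\hat g_k(0)\rangle=\sum_kc_k\big(\langle\partial q,\xi_k\rangle-c_k\chi\big)=-\frac{D_0\chi}{\Gamma^2}.$$
This proves (7). For fixed delays $G$ is Lipschitz, and Gronwall's inequality for $Y$ gives (8). ∎

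## 5. Long delay limit

### 5.1. The limiting force

For $|\zeta|=1$ and $\omega\ne0$, let
$$\Phi(\omega,\zeta)=\sum_l\big\langle m,|(1-\zeta B(i\omega))^{-1}R(i\omega)e_l|^2\big\rangle,$$
so that
$$G=\frac1{8\pi}\sum_\pm\int\Phi(\omega,\pm e^{-i\omega\bar\tau})\,d\omega. \tag{16}$$
The average of $\Phi$ over $\zeta$ is
$$\bar\Phi(\omega)=\sum_l\sum_{n\ge0}\big\langle m,|B(i\omega)^nR(i\omega)e_l|^2\big\rangle. \tag{17}$$
The $n$th term is the contribution of noise that has crossed between the layers $n$ times.

**Theorem 4.** *For admissible $\sigma$, the force $G$ converges uniformly, as $\bar\tau\to\infty$, to the smooth function*
$$F(\Delta)=\frac1{4\pi}\int_{\mathbb R}\bar\Phi(\omega)\,d\omega.$$
*For any continuous $\sigma$, the limiting force of the profile $\delta\sigma$ satisfies*
$$F[\delta\sigma]=\delta F_1[\sigma]+O(\delta^2)\quad\text{in }C^1\text{ as }\delta\to0, \tag{18}$$
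*where $F_1$ is obtained by differentiating under the integral.*

*Proof.* The difficulty is at small $\omega$, where the contraction (3) degenerates. By (S), $B(0)$ has a simple eigenvalue $1$, and the rest of its spectrum lies inside the unit disc. For small $\omega$, let $\rho(\omega)$ be the continuation of this eigenvalue. Since $\rho(-\omega)=\overline{\rho(\omega)}$, (3) gives
$$c\omega^2\le1-|\rho|^2\le C\omega^2.$$
Separating the corresponding spectral projection, write
$$(1-\zeta B)^{-1}Re_l=\frac{y_l(\omega)}{1-\zeta\rho}+z_l(\omega,\zeta).$$
Here $y_l$ and $z_l$ are smooth, $z_l$ is analytic in $\zeta$ near the closed unit disc, and $y_l(0)$ is a multiple of $\varphi$. Thus
$$\Phi=\frac{n(\omega)}{|1-\zeta\rho|^2}+2\operatorname{Re}\frac{g(\omega,\zeta)}{1-\zeta\rho}+\sum_l\langle m,|z_l|^2\rangle, \tag{19}$$
where $n=\sum_l\langle m,|y_l|^2\rangle$ and $g=\sum_l\langle m,y_l\bar z_l\rangle$.

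The function $n$ is even, and $n(0)=0$ by (2). Also $g(0,1)$ is real, and $g(\omega,\zeta)-g(0,1)=O(|\omega|+|1-\zeta\rho|)$. The identity $2\operatorname{Re}(1-z)^{-1}=1+(1-|z|^2)/|1-z|^2$ therefore gives
$$|\Phi(\omega,\zeta)|\le C\Big(1+\frac{\omega^2}{|1-\zeta\rho|^2}\Big). \tag{20}$$

Along $\zeta=\pm e^{-i\omega\bar\tau}$, write $\zeta\rho=|\rho|e^{-i\vartheta(\omega)}$. For large $\bar\tau$ we have $\vartheta(0)\in\{0,\pi\}$, $\bar\tau/2\le\vartheta'\le2\bar\tau$, and
$$|1-\zeta\rho|^2\ge c\big(\omega^4+\sin^2(\vartheta/2)\big).$$
The right side of (20) is thus bounded for $|\omega|\le1/\bar\tau$. On $\omega_j\le|\omega|\le\omega_{j+1}$, where $\omega_j=j/\bar\tau$ and $j\ge1$, its integral is at most
$$\frac C{\bar\tau}\Big(1+\int_{\mathbb R}\frac{\omega_j^2\,d\vartheta}{\omega_j^4+\vartheta^2}\Big)\le\frac C{\bar\tau}.$$
So the frequencies $|\omega|\le\eta$ contribute $O(\eta+1/\bar\tau)$ to (16).

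Averaging (19) over $\zeta$ gives
$$\bar\Phi=\frac{n}{1-|\rho|^2}+2\operatorname{Re}g(\omega,\bar\rho)+\text{a smooth function}.$$
Both $n$ and $1-|\rho|^2$ equal $\omega^2$ times a smooth function, and the latter function is bounded below. Hence $\bar\Phi$ is smooth through $\omega=0$.

At infinity, $\Phi$ and its $\Delta$-derivatives are $O(\omega^{-2})$. On $\eta\le|\omega|\le1/\eta$, the function $\Phi$ is uniformly continuous in $(\omega,\zeta,\Delta)$. There the integrals in (16) converge uniformly to the integral of $\bar\Phi$. Letting $\eta\to0$ proves the first assertion.

For small $\delta$, the profile $\delta\sigma$ is admissible. The same argument shows that $\bar\Phi$ is jointly smooth in $(\omega,\delta,\Delta)$. In (17), the term $n=0$ is independent of $\delta$, and the remaining terms sum to $O(\omega^{-4})$ at infinity. Each $\delta$-derivative costs a factor $O(|\omega|)$. We may therefore take two $\delta$-derivatives and one $\Delta$-derivative under the integral. Since $F[0]=0$ by reflection, (18) follows. ∎

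### 5.2. Memory lifetimes

Define the lifetime at tolerance $\eta\in(0,\pi)$ by $t_\eta=\inf\{t:|\Delta(t)-\Delta_0|\ge\eta\}$.

**Theorem 5.** *Fix an admissible $\sigma$, a cue $\Delta_0$ and a tolerance $\eta$. Let $\varepsilon\to0$ and $\bar\tau\to\infty$ with $\bar\tau\le\varepsilon^{-\kappa}$. Then $\Delta(\bar\tau s/\varepsilon^2)$ converges in probability, locally uniformly in $s$, to the solution of*
$$K\,\frac{d\Delta}{ds}=F(\Delta),\qquad\Delta(0)=\Delta_0. \tag{21}$$
*Moreover:*

1. *If $\sigma=0$, then $\varepsilon^2t_\eta/\bar\tau^2$ converges in law to $K^2\eta^2/D_0$ times the exit time of standard Brownian motion from $(-1,1)$.*
2. *If $F$ has no zero in $[\Delta_0-\eta,\Delta_0+\eta]$, then $\varepsilon^2t_\eta/\bar\tau$ converges in probability to $K\int_{\Delta_0}^{\Delta_0\pm\eta}da/F(a)$, where the sign is that of $F$.*
3. *If $F$ is positive somewhere in $(\Delta_0-\eta,\Delta_0)$ and negative somewhere in $(\Delta_0,\Delta_0+\eta)$, there are $c,C>0$ such that $e^{c\bar\tau}\le\varepsilon^2t_\eta\le e^{C\bar\tau}$ with probability tending to one.*

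*Proof.* We have $\Gamma=K\bar\tau+O(1)$ and $\Lambda\ge\bar\tau^4$. All times considered below are less than $e^\Lambda$.

Divide (7) by $\bar\tau$. On the time scale $\bar\tau/\varepsilon^2$, the Brownian term is of order $\bar\tau^{-1/2}$. Theorem 4 and Gronwall's inequality give (21), and hence statement 2.

If $\sigma=0$, then $G=0$. By (7), $\Delta(\bar\tau^2s/\varepsilon^2)-\Delta_0$ converges in law to $\sqrt{D_0}\,b(s)/K$. This gives statement 1.

For statement 3, use the time $s=\varepsilon^2t$ and the Brownian motion $\tilde b(s)=\varepsilon b(s/\varepsilon^2)$. There is a closed interval inside $(\Delta_0,\Delta_0+\eta)$ on which $G\le-2c_1<0$ for large $\bar\tau$. To exit on the right, the bump must traverse this interval during some period $[s,s']$ without leaving it. By (7), this requires
$$\sqrt{D_0}\,\big(\tilde b(s')-\tilde b(s)\big)\ge c_2\bar\tau+c_1(s'-s)\ge c_3\sqrt{\bar\tau(1+s'-s)}.$$
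By (9), the probability that this occurs with $s'\le e^{c\bar\tau}$ tends to zero if $c$ is small. The left side is treated in the same way.

For the upper bound, recall that $G$ is uniformly bounded. By (7), an increase of $\tilde b$ by $C_1\bar\tau$ over a period of length $\bar\tau$ forces an exit, if $C_1$ is large. These events are independent on disjoint periods, and each has probability at least $e^{-C_2\bar\tau}$. One of them occurs before $s=e^{C\bar\tau}$ with probability tending to one, for any $C>C_2$. ∎

## 6. Calculating the force: cosine weights

We now show that the force is not zero. Take $w(x)=C(x)=\cos x$, as in [5], so that $e_1=\cos$, $e_2=\sin$ and $U=r\cos x$ with $r>0$. By rotation we may place the bump at zero and replace $\sigma(x,y)$ by $\sigma(x+\Delta,y+\Delta)$.

Put $p(x)=f'(r\cos x)$. The eigenvalues of $A$ are
$$\mu_1=\int p\cos^2x\,dx,\qquad\mu_2=\int p\sin^2x\,dx=\frac1{1+M},\qquad\mu_0=0.$$
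Let $\Pi_1,\Pi_2,\Pi_0$ be the corresponding orthogonal projections in $\mathcal H$. Assumption (S) says that $\nu:=\mu_2-\mu_1>0$. This holds for the wide bump at high gain when $\theta<1+M$, since $\mu_1/\mu_2\to\cot^2a$ with half-width $a\in(\pi/4,\pi/2)$. We have
$$\mathcal N=r^2\mu_2,\qquad m=-p'/\mathcal N,\qquad\langle m,e_1e_2\rangle=-\nu/\mathcal N,\qquad\langle m,e_\alpha^2\rangle=0. \tag{22}$$

### 6.1. Weak heterogeneity expansion

Let $\Sigma$ have kernel $\cos(x-y)\sigma(x+\Delta,y+\Delta)p(y)$. Put
$$a_\alpha=1-\mu_\alpha,\qquad k_\alpha=M\mu_\alpha,\qquad L_\alpha=i\omega+a_\alpha-k_\alpha\zeta.$$
For the profile $\delta\sigma$ we have $A_{i\omega}=A-i\omega\delta\Sigma+O(\delta^2)$. Differentiating the resolvent gives
$$\partial_\delta\Phi\big|_{\delta=0}=-2M\sum_{\alpha=1,2}\ \sum_{\beta\ne\alpha}\operatorname{Re}\Big(\frac{i\omega\zeta}{L_\beta|L_\alpha|^2}\Big)\langle me_\alpha,\Pi_\beta\Sigma e_\alpha\rangle, \tag{23}$$
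where $\beta\in\{0,1,2\}$. The terms $\beta=\alpha$ vanish by (22).

For a given pair $(\alpha,\beta)$, set
$$g=a_\alpha a_\beta-k_\alpha k_\beta>0,\qquad h=\sqrt{4g+(\mu_\beta-\mu_\alpha)^2},\qquad z=\sqrt{a_\alpha^2-k_\alpha^2}.$$
As a function of $\zeta$, $(\omega^2+z^2)/|L_\alpha|^2$ is the Poisson kernel at $k_\alpha/(a_\alpha-i\omega)$. The average over $\zeta$ of the real part in (23) is therefore
$$\frac{k_\alpha(\mu_\beta-\mu_\alpha)\,\omega^2}{(\omega^2+z^2)\big[(\omega^2+g)^2+(\mu_\beta-\mu_\alpha)^2\omega^2\big]}.$$
The bracket factors as $(\omega^2+x^2)(\omega^2+y^2)$, with $x+y=h$ and $xy=g$. Partial fractions give
$$\frac1{2\pi}\int\frac{\omega^2\,d\omega}{(\omega^2+x^2)(\omega^2+y^2)(\omega^2+z^2)}=\frac1{2(x+y)(y+z)(z+x)}.$$
Consequently,
$$F_1[\sigma](\Delta)=-M\sum_{\alpha=1,2}\ \sum_{\beta\ne\alpha}J_{\alpha\beta}\langle me_\alpha,\Pi_\beta\Sigma e_\alpha\rangle,\qquad J_{\alpha\beta}=\frac{k_\alpha(\mu_\beta-\mu_\alpha)}{2h(g+hz+z^2)}. \tag{24}$$

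### 6.2. Axonal delays: reversal of the force

Suppose the delay depends only on the sending cell, so $\sigma=\sigma(y)$. Define
$$V(\Delta)=\frac1{r^2}\int\sigma(y+\Delta)\int_0^{r\cos y}uf'(u)\,du\,dy.$$
The inner integral is nonnegative. In the high gain limit, $V$ is proportional to the total of $\sigma$ over the active cells.

**Theorem 6.** *In the cosine model, let $\sigma=\sigma(y)$ be continuous and let $\delta\downarrow0$. Then the long delay force is*
$$F[\delta\sigma]=-\delta c_\infty V'+O(\delta^2),\qquad c_\infty=\frac{M\nu}{2hr^2}\Big(1-\frac{\mu_1}{\mu_2}\,\frac{M\nu}{M\nu+hz+z^2}\Big)>0,$$
*where $h=\sqrt{4M\nu+\nu^2}$ and $z=\sqrt{(1-\mu_1)^2-M^2\mu_1^2}$. If instead $\bar\tau=0$ and $\sigma\ge0$, then*
$$G[\delta\sigma]=+\delta c_0V'+o(\delta),\qquad c_0=\frac M{2r^2}\Big(1-\frac{l_+}{l_-}\Big)>0,$$
*where $l_\pm=2-(1\pm M)(\mu_1+\mu_2)$.*

*Proof.* The range of $\Sigma$ lies in the span of $e_1$ and $e_2$. Both of its off-diagonal entries in this basis equal
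$$\int\sigma(y+\Delta)\,p(y)\cos y\sin y\,dy=V'(\Delta).$$
By (22) and (24), $F_1=(M\nu/\mathcal N)(J_{12}+J_{21})V'$. For both ordered pairs $g=M\nu$, and
$$J_{21}=-\frac{\mu_2}{2h},\qquad J_{12}=\frac{\mu_1}{2h}\,\frac{M\nu}{M\nu+hz+z^2}.$$
With (18), this gives the first formula. Positivity of $c_\infty$ follows from $\mu_1<\mu_2$.

When $\bar\tau=0$, (16) involves only $\zeta=\pm1$. By (5) and (2), $\omega^2\Phi(\omega,\pm1)$ is smooth in $(\omega,\delta)$, even in $\omega$, and zero at $\omega=0$. So $\Phi(\omega,\pm1)$ is smooth. Its $\delta$-derivative is $O(\omega^{-2})$ at infinity, and we may differentiate under the integral.

Formula (23) now gives the same expression as before, with each of $J_{12}$ and $J_{21}$ replaced by
$$\frac1{4\pi}\sum_\pm\int\frac{\pm\omega^2\,d\omega}{\big(\omega^2+(a_1\mp k_1)^2\big)\big(\omega^2+(a_2\mp k_2)^2\big)}=\frac14\Big(\frac1{l_+}-\frac1{l_-}\Big).$$
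Since $0<l_+=\nu/\mu_2<l_-$, the second formula follows. ∎

For example, take $\tau=\bar\tau+\delta(1+\cos y)$ with small $\delta>0$. Then $V=\text{const}+V_1\cos\Delta$, where $V_1=\int p\sin^2y\cos y\,dy$. This is positive because $f'(u)>f'(-u)$ for $u>0$.

At $\bar\tau=0$, the leading force points toward the slowest axons, at $\Delta=0$. At long delays, $F=\delta c_\infty V_1\sin\Delta+O(\delta^2)$ in $C^1$. Since $F$ is odd by reflection, its only zeros are $0$ and $\pi$. The flow (21) carries every cue except $0$ to the fastest axons, at $\Delta=\pi$.

### 6.3. General delays: designing the flow

**Theorem 7.** *In the cosine model, for every real trigonometric polynomial $\Psi(\Delta)$ there is a real trigonometric polynomial $\sigma(x,y)$ such that*
$$F[\delta\sigma]=\delta\Psi+O(\delta^2)\quad\text{in }C^1.$$
*If $\Psi$ is constant, $\sigma$ can be taken to depend only on $x-y$.*

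*Proof.* Extend $F_1$ complex-linearly. By rotation, $F_1[e^{ij(x-y)}e^{iny}]$ is a multiple of $e^{in\Delta}$. It suffices to show that, for each integer $n$, this multiple is nonzero for some $j$. Linear combinations and real parts then give the theorem.

Suppose that all the multiples vanish for some $n$. By (24), $F_1[\sigma](0)$ is the integral of $\cos(x-y)\sigma(x,y)$ against a smooth kernel. Products of $\cos\xi$ with trigonometric polynomials in $\xi$ are dense in $L^2$. The integral must therefore also vanish when $\cos(x-y)\sigma(x,y)$ is replaced by $e^{ij(x-y)}e^{iny}$, for every $j$. We contradict this by letting $j\to+\infty$.

The function $p$ is meromorphic, with double poles where $r\cos y=\theta+(2k+1)\pi i/\gamma$. The cosine maps horizontal lines in the upper half-plane to nested ellipses. Modulo $2\pi$, there are thus exactly two lowest poles in that half-plane:
$$y_\pm=\pm x_0+iy_0,\qquad r\cos y_\pm=\theta\mp\pi i/\gamma.$$
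Because $\theta>0$, we have $0<x_0<\pi/2$.

Write $I_j[g]=\int g(x)e^{ijx}dx$. Shifting the contour past $y_\pm$, and using $m=-p'/\mathcal N$, gives constants $E_\pm\ne0$ such that
$$I_j[pe_\alpha]=j\sum_\pm E_\pm e_\alpha(y_\pm)e^{ijy_\pm}+O(e^{-jy_0}),$$
$$I_j[me_\alpha]=\frac{ij^2}{\mathcal N}\sum_\pm E_\pm e_\alpha(y_\pm)e^{ijy_\pm}+O(je^{-jy_0}).$$
In particular, $\Pi_1e^{ijx}$ and $\Pi_2e^{ijx}$ are $O(je^{-jy_0})$. Using $\Pi_0=1-\Pi_1-\Pi_2$ and the parity of $pe_\alpha$, the vanishing of (24) becomes
$$J_{10}\,I_j[me_1]\,I_{j-n}[pe_1]-J_{20}\,I_j[me_2]\,I_{j-n}[pe_2]=O(j^2e^{-2jy_0}).$$

Dividing by $j^3e^{-2jy_0}$, we find
$$C_+e^{2ijx_0}+C_0+C_-e^{-2ijx_0}\to0$$
for constants $C_\pm$ and $C_0$. The three frequencies are distinct modulo $2\pi$, so $C_+=0$. But $C_+$ is a nonzero multiple of
$$J_{10}\cos^2y_+-J_{20}\sin^2y_+=(J_{10}+J_{20})\frac{(\theta-\pi i/\gamma)^2}{r^2}-J_{20}.$$
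By (24), $J_{10}$ and $J_{20}$ are both negative. This number therefore has nonzero imaginary part, which is a contradiction. ∎

**Corollary 8.** *In the cosine model, in the limit of Theorem 5:*

1. *There is an arbitrarily small, translation-invariant profile $\sigma(x-y)$ for which the bump rotates steadily, at a speed of order $\varepsilon^2/\bar\tau$. Every cue then has lifetime of order $\bar\tau/\varepsilon^2$.*
2. *For every tolerance $\eta$, there is an arbitrarily small profile $\sigma(x,y)$ for which each cue has lifetime at least $e^{c\bar\tau}/\varepsilon^2$, for some $c>0$, with probability tending to one.*

*Proof.* Apply Theorem 7 with $\Psi=1$, or with $\Psi=\sin n\Delta$ and $n>2\pi/\eta$, and fix a small $\delta>0$. In the first case, $F$ is a nonzero constant. In the second, $F$ takes both signs in every open interval of length $\eta$. Theorem 5 gives the conclusions. ∎

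## 7. Discussion

Heterogeneous delays leave every bump stationary, but they make the two sides of a bump fluctuate unequally. The curvature of the firing rate converts this imbalance into a force. A long baseline delay increases friction without removing the force. Drift is inversely proportional to friction, and diffusion is inversely proportional to its square, so their ratio is of order $\bar\tau$ wherever $F\ne0$. The noise amplitude cancels from this ratio.

The quadratic benefit of delay suggested by [5] thus depends on the vanishing of $F$, which symmetry ensures in the examples treated there. In the cosine model, an arbitrarily small fixed change in the delays can reduce the benefit to a linear one or raise it to an exponential one. The latter resembles pinning by heterogeneous weights [4]. Here, however, the preferred positions exist only in the presence of noise, and the exponent comes from the delay rather than from $\varepsilon^{-2}$.

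Several restrictions remain. The exponent $\kappa$ is small and has not been optimized, and we do not treat $\bar\tau\to\infty$ at fixed noise. The profile $\sigma$ stays fixed as $\bar\tau$ grows, so delays that vary in proportion to their mean are not covered. The explicit formulas of section 6 are first order in the heterogeneity. Finally, the proof uses a smooth firing rate, and the Heaviside case would require a separate analysis of the threshold crossings.
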